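\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\grad}{\mathbf{grad}}
\DeclareMathOperator{\bcurl}{\mathbf{curl}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mm}{mm}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title[Fast Wave Solvers on Axisymmetric Domains]{Fast Solvers for Time-Harmonic Waves in Rough Axisymmetric Media}
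\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct solvers for Fourier finite element discretizations of Maxwell and acoustic problems at frequency $\omega$ on an axisymmetric domain with general data. The coefficients are independent of the angle, but otherwise only bounded and measurable. Suppose that the elements have fixed degree, the meridian mesh is quasi-uniform of size $h=O(1/\omega)$, about $1/h$ modes are kept, and the discrete inf-sup constant is at least of order $1/\omega$. The last condition holds, for example, in a medium with conductivity bounded below. With $N$ unknowns in total, nested dissection on each mode takes $O(N^{4/3})$ operations. We prove that Maxwell's equations can be solved to any fixed accuracy in $O(N^{1.005})$ exact arithmetic operations with fast matrix multiplication, and in $O(N^{10/9}\log^2N)$ operations without it. For the $\bH(\dive)$ and $H(\grad)$ problems in passive isotropic media with real density, $O(N\log^3N)$ operations suffice.
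\end{abstract}

\maketitle

\section{Introduction}

Let $\breve\Omega\subset\mathbb{R}^3$ be the body swept out when a polygon $\Omega$ in the half plane $\{(r,z):r\geq0\}$ turns about the $z$-axis. The time-harmonic Maxwell problem on $\breve\Omega$ asks for a field $\bu$ such that
\begin{equation}\label{3d}
(\alpha\bcurl\bu,\bcurl\bv)_{L^2(\breve\Omega)}-\omega^2(\beta\bu,\bv)_{L^2(\breve\Omega)}
-i\omega(\lambda\gamma\bu,\gamma\bv)_{L^2(\partial\breve\Omega)}=F(\bv)
\end{equation}
for all test fields $\bv$, where $\gamma$ is the tangential trace. With $\dive$ or $\grad$ in place of $\bcurl$, this is the acoustic problem for the displacement or the pressure. We assume that $\alpha$, $\beta$ and $\lambda$ do not depend on the angle $\theta$. They may vary arbitrarily in $r$ and $z$, also on the scale of a wavelength, as in a ring grating or a Bragg resonator. The data $F$ has no symmetry.

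A Fourier finite element method (Fourier-FEM) replaces (\ref{3d}) by weighted problems on $\Omega$, one for each mode $|k|\leq K$ \cite{BDM,Lacoste,O:2015}. Let $h$ be the size of a quasi-uniform mesh of $\Omega$, and let $1/Q$ be a lower bound for the discrete inf-sup constants. The case of main interest is
\begin{equation}\label{regime}
1\leq\omega\leq C/h,\qquad K\simeq 1/h,\qquad Q\leq C\omega,
\end{equation}
in which there are $N\simeq h^{-3}$ unknowns. The bound on $Q$ is the discrete counterpart of a nontrapping estimate. It holds on every mesh if waves are attenuated over a distance that is independent of $\omega$ (Lemma~\ref{loss}).

For positive definite problems, multigrid on axisymmetric domains was analyzed in \cite{GP,CGO} for $k=0$, and by Oh \cite{O:mg} in $\bH(\dive)$ for each fixed $k\neq0$. That theory does not reach high frequencies. There, nested dissection \cite{George,LRT} applied to each mode costs $O(N^{4/3})$, or $O(N^{1.124})$ with the matrix multiplication algorithm of \cite{VXXZ}. Direct integral equation solvers for piecewise homogeneous bodies of revolution \cite{YHM,EGO,LO} also factor one matrix for each mode, at a total cost of order $\omega^4$. Among general iterative methods, sweeping preconditioners \cite{EY} show nearly linear cost in experiments with smooth media, and the recent Schwarz methods of \cite{XYGGZ} take about $O(\omega)$ iterations. For Maxwell's equations in rough axisymmetric media, we know of no earlier bound below the cost of factoring each mode.

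We show that the modes should not be solved separately. Under (\ref{regime}), and for a fixed accuracy, we prove the following operation counts.
\begin{enumerate}
\item All three problems, with arbitrary bounded complex tensor coefficients, can be solved in $O(N^{10/9}\log^2N)$ operations by conjugate gradients and sparse Cholesky factorizations. With fast matrix multiplication, $O(N^{1.005})$ operations suffice (Theorem~\ref{main}).
\item The $\bH(\dive)$ and $H(\grad)$ problems, with passive scalar coefficients and real density, can be solved in $O(N\log^3N)$ operations (Theorem~\ref{acoustic}).
\end{enumerate}
Operations are counted in exact arithmetic. The bound $O(N^{1.005})$ is a statement about complexity, and we do not propose that variant for computation.

The first result rests on the fact that a subdomain of $\ell\times\ell$ cells depends on the mode in a limited way. Its response at the interfaces is a rational matrix function of the mode, of order $O(\ell)$ and total degree $O(\ell^2)$. After a change of variable we factor this function, at roots of unity, into logarithmically many polynomial matrices of average degree $O(\ell)$. One Schwarz step for all modes then becomes a set of rectangular matrix products, and it costs much less than $N$. For the second result, we give each mode its own frequency in a fictitious time and solve one two-dimensional Schr\"odinger equation for a whole block of modes.

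Several ingredients are known. We use standard Schwarz theory \cite{TW} and the kernel algorithm of Zhou, Labahn and Storjohann \cite{ZLS}. Our factorization is a matrix form of Graeffe's root squaring, as used for scalar fractions in \cite{BM}, and it is close in purpose to high-order lifting \cite{Storjohann}. Shifted systems with unrelated right-hand sides were studied in \cite{Osborn,Soodhalter}. Recovering several time-harmonic solutions from one simulation is the idea of multi-frequency WaveHoltz \cite{PA,MFWH}, which is the closest work to Theorem~\ref{acoustic}. What we add there is the use of the mode number as the frequency, and a cost bound that is explicit in the number of modes. That proof also uses small absorption as in \cite{GGS} and generating functions as in \cite{Lubich}.

Section~\ref{prelim} fixes the spaces and the discrete problem, and section~\ref{modes} describes how the matrices depend on the mode. Section~\ref{schwarz} presents the Schwarz algorithm and the main theorem, whose proof is finished in section~\ref{fast}. The acoustic problems are the subject of section~\ref{stepping}. Section~\ref{lossless} treats passive problems for which only the continuous inf-sup condition is known. Concluding remarks follow, and one algebraic lemma is proved in the Appendix.

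\section{Preliminaries}\label{prelim}

We scale lengths so that $\Omega\subset[0,1]^2$, and write
\[
(u,v)_r=\int_\Omega u\cdot\bar v\,r\,dr\,dz,\qquad \|u\|_r^2=(u,u)_r .
\]
The part of $\partial\Omega$ off the axis is $\Gamma_1$, and $\langle\cdot,\cdot\rangle_r$ is the $r$-weighted inner product on it. Expand all cylindrical components in the functions $e^{ik\theta}$. Once fixed powers of $i$ are absorbed into the components, the differential operators act on the $k$-th mode as in \cite{O:2015,O:mg}:
\begin{align*}
\grad^ku&=\Big(\partial_ru,\ -\frac kru,\ \partial_zu\Big),\\
\bcurl^k\bu&=\Big(-\frac kru_z-\partial_zu_\theta,\ \partial_zu_r-\partial_ru_z,\ \frac{ku_r+u_\theta}{r}+\partial_ru_\theta\Big),\\
\dive^k\bu&=\partial_ru_r+\frac{u_r-ku_\theta}{r}+\partial_zu_z .
\end{align*}
Let $d^k$ be one of these, and let $\gamma$ be the trace, the tangential trace or the normal trace, respectively. Define
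\begin{align*}
a^k(u,v)&=(\alpha d^ku,d^kv)_r-\omega^2(\beta u,v)_r-i\omega\langle\lambda\gamma u,\gamma v\rangle_r,\\
\Lambda^k(u,v)&=(d^ku,d^kv)_r+\omega^2(u,v)_r+\omega\langle\lambda\gamma u,\gamma v\rangle_r,
\end{align*}
and let $\|\cdot\|_\Lambda$ be the norm given by $\Lambda^k$. Here $\alpha$ and $\beta$ are measurable complex scalar or matrix functions on $\Omega$ of norm at most one, and $0\leq\lambda\leq1$ on $\Gamma_1$. Other upper bounds would only change the constants. Thus $|a^k(u,v)|\leq\|u\|_\Lambda\|v\|_\Lambda$.

Let $\TT_h$ be a triangulation of $\Omega$, and fix $p\geq1$. Let $\mathcal{P}_h$, $\mathcal{N}_h$ and $\mathcal{R}_h$ be the usual Lagrange, N\'ed\'elec and Raviart--Thomas spaces of order $p$, and let $\mathcal{D}_h$ consist of the piecewise polynomials of degree less than $p$. Essential conditions may be imposed on any set of edges in $\Gamma_1$ by removing basis functions. For $k\neq0$, the Fourier finite element space is $V_h^k=\Phi_kX_h$, where
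\begin{equation}\label{spaces}
\begin{aligned}
\grad:&\quad X_h=\mathcal{P}_h,&\Phi_kq&=rq,\\
\bcurl:&\quad X_h=\mathcal{P}_h\times\mathcal{N}_h,\quad&\Phi_k(q,\bw)&=(q+rw_r,\ -kq,\ rw_z),\\
\dive:&\quad X_h=\mathcal{R}_h\times\mathcal{D}_h,&\Phi_k(\bv,w)&=(v_r,\ (v_r+rw)/k,\ v_z).
\end{aligned}
\end{equation}
For $p=1$, these are the spaces $A_h$, $\boldsymbol{B}_h$ and $\boldsymbol{C}_h$ of \cite{O:2015,O:mg}. The second goes back to \cite{Lacoste}; see \cite{SMD} for its use at higher order. We put $n=\dim X_h$. For $k=0$, any conforming finite element space $V_h^0$ on $\TT_h$ of degree at most $p+1$, with a standard local basis, may be used.

The discrete problem is to find $u^k\in V_h^k$ such that
\begin{equation}\label{problem}
a^k(u^k,v)=F^k(v)\quad\text{for all }v\in V_h^k\text{ and all }|k|\leq K,
\end{equation}
where the antilinear functionals $F^k$ are arbitrary. We assume that a number $Q\geq1$ is known for which
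\begin{equation}\label{infsup}
\|u\|_\Lambda\leq Q\sup_{0\neq v\in V_h^k}\frac{|a^k(u,v)|}{\|v\|_\Lambda}\quad\text{for all }u\in V_h^k\text{ and all }|k|\leq K.
\end{equation}
The next lemma gives such a number. For a matrix, $\im\beta=(\beta-\beta^*)/(2i)$.

\begin{lemma}\label{loss}
Let $0<c,\sigma\leq1$. Suppose that either
\begin{enumerate}
\item $\alpha=\alpha^*\geq c$ and $\im\beta\geq\sigma$, or
\item $\beta=\beta^*\geq c$ and $\im\alpha\leq-\sigma$.
\end{enumerate}
Then $\|u\|_\Lambda^2\leq 3(c\sigma)^{-1}|a^k(u,u)|$. In particular, (\ref{infsup}) holds with $Q=3/(c\sigma)$ on every mesh.
\end{lemma}

\begin{proof}
In the first case,
\[
\sigma\omega^2\|u\|_r^2+\omega\langle\lambda\gamma u,\gamma u\rangle_r\leq-\im a^k(u,u),\qquad
c\|d^ku\|_r^2\leq\re a^k(u,u)+\omega^2\|u\|_r^2 ,
\]
and the claim follows. In the second case, exchange $\|d^ku\|_r^2$ with $\omega^2\|u\|_r^2$ and change the sign of the real part.
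\end{proof}

For Maxwell's equations, $\im\beta$ is the conductivity divided by $\omega$. A positive lower bound for the conductivity therefore gives $Q\leq C\omega$.

To solve (\ref{problem}) \emph{to accuracy} $\eps\in(0,1/2)$ means to compute $\tilde u^k\in V_h^k$ with
\[
\sum_{|k|\leq K}\|u^k-\tilde u^k\|_\Lambda^2\leq\eps^2\sum_{|k|\leq K}\|u^k\|_\Lambda^2 .
\]
The input consists of the mesh, the load vectors, and the polynomial moments of the coefficients on each triangle and boundary edge. Arithmetic operations, comparisons and elementary functions of scalars are exact and have unit cost. We take $n,K\geq2$. The constants $c$ and $C$, and those implied by $\simeq$, depend only on $p$ and on the shape regularity and quasi-uniformity of $\TT_h$, unless we say otherwise. For Hermitian matrices, $\simeq$ means spectral equivalence. The Euclidean norm is $|\cdot|$.

\section{Dependence on the Fourier Mode}\label{modes}

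For $k\neq0$ and $x\in X_h$, let $\|x\|_k=\|\Phi_kx\|_\Lambda$. Let $A_k$ and $\Lambda_k$ be the matrices of $a^k(\Phi_k\cdot,\Phi_k\cdot)$ and $\Lambda^k(\Phi_k\cdot,\Phi_k\cdot)$ in the local basis of $X_h$. From (\ref{spaces}) we find
\begin{equation}\label{deriv}
\begin{aligned}
\grad^k\Phi_kq&=\big(\partial_r(rq),\ -kq,\ r\partial_zq\big),\\
\bcurl^k\Phi_k(q,\bw)&=\big(k(\partial_zq-w_z),\ \partial_z(q+rw_r)-\partial_r(rw_z),\ k(w_r-\partial_rq)\big),\\
\dive^k\Phi_k(\bv,w)&=\partial_rv_r+\partial_zv_z-w .
\end{aligned}
\end{equation}
We divide the nonzero modes into $O(\log K)$ blocks
\[
\KK_\kappa=\{k:|k|\leq K,\ 1\leq k/\kappa<2\},\qquad\kappa=\pm1,\pm2,\pm4,\dots
\]
For $k\in\KK_\kappa$, put $t_k=k/\kappa$ in the cases $\grad$ and $\bcurl$, and $t_k=\kappa/k$ in the case $\dive$. These numbers lie in $[1/2,2]$ and are at least $1/(4|\kappa|)$ apart. Each component of $\Phi_kx$, $d^k\Phi_kx$ and $\gamma\Phi_kx$ equals its value for $k=\kappa$ multiplied by either $1$ or $t_k$. Hence
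\begin{equation}\label{blocknorm}
\tfrac12\|x\|_\kappa\leq\|x\|_k\leq2\|x\|_\kappa\quad\text{for all }k\in\KK_\kappa .
\end{equation}
So one matrix preconditions a whole block of definite problems. For $A_k$, the same argument only allows $t_k$ to change by about $1/Q$, which may be less than the gap between consecutive modes.

From here to the end of section~\ref{fast}, $\TT_h$ is shape regular and quasi-uniform, and
\begin{equation}\label{m}
\varrho=1+\frac1{\omega h},\qquad m=\max\{1/h,\ K,\ \varrho Q\}.
\end{equation}
Under (\ref{regime}) we have $N\simeq m^3$. The following lemma removes the weights and the axis from the problem.

\begin{lemma}\label{local}
For each block $\KK_\kappa$, one can compute in $O(n)$ operations a square matrix polynomial $M(t)=M_0+tM_1+t^2M_2$ and a scaling of the basis of $X_h$ with the following properties.
\begin{enumerate}
\item\label{l1} {\em Locality.} Each index has a position in $[0,m]^2$. There is a constant $C_0\geq1$ such that each unit square contains at most $C_0$ indices, and the $M_j$ couple only indices at distance at most $C_0$.
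\item\label{l2} {\em Stability.} In the spectral norm, $\|M_j\|\leq C$, and $\|M(t_k)^{-1}\|\leq Cm$ for all $k\in\KK_\kappa$.
\item\label{l3} {\em Equivalence.} Let $A_kx=f$. If $(\tilde x,\tilde y)$ solves the system with matrix $M(t_k)$ and right-hand side $(f/\varrho,0)$ with relative Euclidean residual $\eps'$, then $\|x-\tilde x\|_k\leq Cm\eps'\|x\|_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T\in\TT_h$ and $r_T=\max_Tr$. On the half-size copy of $T$ at a vertex where $r=r_T$, we have $r\geq r_T/2$. Therefore, for polynomials $\varphi$ of degree at most $p+1$,
\begin{equation}\label{weights}
\int_T|\varphi|^2r^j\,dr\,dz\simeq r_T^j\int_T|\varphi|^2\,dr\,dz\qquad(j=1,3).
\end{equation}
In particular, the usual inverse and trace inequalities hold with the weight $r$. Define a norm on $X_h$ by
\begin{align*}
[q]^2&=\omega^2\|rq\|_r^2+\kappa^2\|q\|_r^2,\\
[(q,\bw)]^2&=\omega^2\big(\kappa^2\|q\|_r^2+\|r\bw\|_r^2\big)+\varrho^{-2}\kappa^2\|\bw\|_r^2,\\
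[(\bv,w)]^2&=\omega^2\big(\|\bv\|_r^2+\kappa^{-2}\|rw\|_r^2\big)+\varrho^{-2}\|w\|_r^2
\end{align*}
in the three cases. We claim that
\begin{equation}\label{equiv}
\omega\|\Phi_\kappa x\|_r\leq C[x],\qquad [x]\leq C\|x\|_\kappa,\qquad\|x\|_\kappa\leq C\varrho[x].
\end{equation}
Since $|\kappa|\geq1$, the factor of $\omega^2$ in each line is equivalent to $\|\Phi_\kappa x\|_r^2$. This gives the first bound. The second is then clear for $\grad$. For $\bcurl$ and $\dive$, it follows from (\ref{deriv}), the inverse inequality and $h^{-1}\leq\varrho\omega$, which give
\begin{align*}
|\kappa|\,\|\bw\|_r&\leq\|\bcurl^\kappa\Phi_\kappa x\|_r+Ch^{-1}|\kappa|\,\|q\|_r\leq C\varrho\|x\|_\kappa,\\
\|w\|_r&\leq\|\dive^\kappa\Phi_\kappa x\|_r+Ch^{-1}\|\bv\|_r\leq C\varrho\|x\|_\kappa .
\end{align*}
For the third bound, the differentiated terms in (\ref{deriv}) have norm at most $Ch^{-1}\|\Phi_\kappa x\|_r\leq C\varrho[x]$, and the other terms have norm at most $\varrho[x]$. The boundary term in $\|x\|_\kappa^2$ is at most $C\omega h^{-1}\|\Phi_\kappa x\|_r^2\leq C\varrho[x]^2$.

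Scale each basis function $\varphi$ of $X_h$ so that $[\varphi]=1$. By (\ref{weights}) and the $L^2$-stability of the standard bases on each triangle, $[x]\simeq|x|$.

Expand $\omega\Phi_kx$ and $d^k\Phi_kx$ on each triangle in polynomials that are orthonormal for the weight $r$. Expand $\omega^{1/2}\gamma\Phi_kx$ in the same way, with the weight $\lambda r$, on each edge in $\Gamma_1$ where $\lambda$ is not almost everywhere zero. Call the coefficients of the first function $Z(t_k)x$ and those of the other two $Y(t_k)x$. Each row of $Y(t)$ or $Z(t)$ is a fixed row multiplied by $1$ or $t$. By (\ref{equiv}), $\|Y(1)\|\leq C\varrho$ and $\|Z(1)\|\leq C$. At $t=t_k$,
\[
\|x\|_k^2=|Yx|^2+|Zx|^2,\qquad A_k=Y^*H_1Y-Z^*H_2Z,
\]
where $H_1$ and $H_2$ are block diagonal, independent of $k$, and of norm at most one. For real $t$, define
\[
M(t)=\frac1\varrho\begin{pmatrix}-Z(t)^*H_2Z(t)&Y(t)^*H_1\\ Y(t)&-I\end{pmatrix}.
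\]
Its three coefficients have bounded norms. Place each index at $1/h$ times the centroid of a triangle to which it belongs. Then item~(\ref{l1}) holds.

Suppose that $\varrho M(t_k)(x,y)=(f,g)$. Then $y=Yx-g$ and $A_kx=f+Y^*H_1g$. Since $|x'|+|Yx'|\leq C\|x'\|_k$ for all $x'$, (\ref{infsup}) gives
\begin{equation}\label{firstorder}
\|x\|_k\leq CQ(|f|+|g|),
\end{equation}
and the same bound follows for $|x|+|y|$. As $\varrho Q\leq m$, item~(\ref{l2}) is proved. For item~(\ref{l3}), apply (\ref{firstorder}) to the error, and use $|A_kx|\leq C\varrho\|x\|_k$.
\end{proof}

\section{The Schwarz Algorithm}\label{schwarz}

Fix a block of modes. For $-2\leq t\leq2$ and $\eta\geq0$, let
\[
G_\eta(t)=M(t)^*M(t)+\eta^2I .
\]
This matrix couples only indices at distance at most $2C_0$. By Lemma~\ref{local} and the triangle inequality,
\begin{align}
G_\eta(t)&\simeq G_\eta(t')&&\text{if }|t-t'|\leq\eta,\label{freeze}\\
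G_0(t_k)\leq G_\eta(t_k)&\leq C(\eta m)^2G_0(t_k)&&\text{if }\eta\geq1/m.\label{undamp}
\end{align}

For a square $S$, let $I_S$ be the set of indices in $S$ at distance greater than $C_0$ from $\partial S$. If two squares have disjoint interiors, then $G=G_\eta(t)$ does not couple their index sets. Let $G_S$ be the principal submatrix of $G$ on $I_S$. We extend $G_S^{-1}$ by zero to all indices.

Let $\ell\geq12C_0$ be a power of three. For $j=0,1,2$, let $\mathcal{S}_j$ be the tiling of the plane by squares of side $\ell$ with vertices in $\frac{j\ell}{3}(1,1)+\ell\mathbb{Z}^2$. For $\eta>0$, the additive Schwarz operator is
\[
B_\eta(t)=\frac13\sum_{j=0}^2\sum_{S\in\mathcal{S}_j}G_S^{-1}.
\]

\begin{algorithm}\label{alg1}(shared subdomain factorizations) Let $\ell$ be the largest power of three not exceeding $m^{2/3}$. For each block $\KK_\kappa$:
\begin{enumerate}
\item For each $t\in\ell^{-1}\mathbb{Z}\cap[0,2]$, compute nested dissection Cholesky factorizations of the subdomain matrices in $B_{1/\ell}(t)$.
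\item For each $k\in\KK_\kappa$, apply conjugate gradients to the normal equations of the system in Lemma~\ref{local} item~(\ref{l3}). Precondition with $B_{1/\ell}(t)$, where $t$ is the point of step (1) nearest to $t_k$.
\end{enumerate}
\end{algorithm}

For $0\leq\vartheta\leq1$, let $\varpi(\vartheta)$ be the least exponent such that a $b\times b$ matrix and a $b\times\lceil b^\vartheta\rceil$ matrix can be multiplied in $b^{\varpi(\vartheta)+o(1)}$ operations. Put
\[
\mu_0=\inf_{0\leq\vartheta\leq1}\frac{\max\{\varpi(1)-2-\vartheta,\ \varpi(\vartheta)-2\}}{1+\vartheta}.
\]
The function $\varpi$ is convex \cite{LR}, and $\varpi(0.321)=2$ and $\varpi(1)<2.372$ by \cite{VXXZ}. Hence $\varpi(0.354)<2.0181$, and the choice $\vartheta=0.354$ shows that $\mu_0<0.014$. We can now state our main result.

\begin{theorem}\label{main}
Let $d^k$ be $\grad^k$, $\bcurl^k$ or $\dive^k$, with any coefficients as in section~\ref{prelim}. Assume that $\TT_h$ is shape regular and quasi-uniform and that (\ref{infsup}) holds, and define $m$ by (\ref{m}).
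\begin{enumerate}
\item\label{m1} Algorithm~\ref{alg1}, with a direct solve for $k=0$, solves (\ref{problem}) to accuracy $\eps$ in $Cm^{10/3}\log m\,\log(m/\eps)$ operations.
\item\label{m2} For every $\mu>\mu_0$, problem (\ref{problem}) can be solved to accuracy $\eps$ in $C_\mu m^{3+\mu}\log(1/\eps)$ operations.
\end{enumerate}
Under (\ref{regime}), the first count is $O(N^{10/9}\log N\log(N/\eps))$, and the second, with $\mu=0.014$, is $O(N^{1.005}\log(1/\eps))$.
\end{theorem}

Both parts use the next lemma.

\begin{lemma}\label{stable}
If $0<\eta\leq1/\ell$ and $|t|\leq2$, then the spectrum of $B_\eta(t)G_\eta(t)$ lies in $[c(\eta\ell)^2,1]$.
\end{lemma}

\begin{proof}
Write $\|x\|_G^2=x^*Gx$. The matrix in question is $\frac13(\Pi_0+\Pi_1+\Pi_2)$, where $\Pi_j$ is the $G$-orthogonal projection onto the vectors supported in $\bigcup_{S\in\mathcal{S}_j}I_S$. This gives the upper bound.

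A point is closer than $\ell/6$ to the vertical lines of at most one tiling, and to the horizontal lines of at most one tiling. So it has distance at least $\ell/6$ from all lines of some tiling. Let $\psi_j$ be the positive part of the distance to the lines of $\mathcal{S}_j$ minus $C_0$. Then $\psi_0+\psi_1+\psi_2\geq\ell/12$, and the functions $\chi_j=\psi_j/(\psi_0+\psi_1+\psi_2)$ have Lipschitz constant at most $48/\ell$.

Regard $\chi_j$ as a diagonal matrix. Then $\chi_jx$ is in the range of $\Pi_j$, and $\|M\chi_j-\chi_jM\|\leq C/\ell$ by locality. Consequently,
\[
\sum_j\|\chi_jx\|_G^2\leq C\big(|Mx|^2+\ell^{-2}|x|^2\big)\leq C(\eta\ell)^{-2}\|x\|_G^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|x\|_G^2=\sum_j(\chi_jx)^*G\,\Pi_jx\leq C(\eta\ell)^{-1}\|x\|_G\Big(\sum_j\|\Pi_jx\|_G^2\Big)^{1/2},
\]
which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} item~(\ref{m1})]
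We may assume that $m$ is large enough that $\ell\geq12C_0$, since a problem of bounded size can be solved directly. Consider a positive definite matrix that is local, as in Lemma~\ref{local} item~(\ref{l1}), on a square of side $b$. Nested dissection factors it in $O(b^3)$ operations, and each solve then costs $O(b^2\log b)$ \cite{George,LRT}. Applied to the normal equations, this solves the mode $k=0$ in $O(m^3)$ operations.

For each block, step (1) of the algorithm costs $C\ell\,(m/\ell)^2\ell^3\leq Cm^{10/3}$. In step (2), Lemma~\ref{stable} and (\ref{freeze}) give
\[
B_{1/\ell}(t)\simeq G_{1/\ell}(t)^{-1}\simeq G_{1/\ell}(t_k)^{-1}.
\]
By (\ref{undamp}), the condition number of $B_{1/\ell}(t)G_0(t_k)$ is at most $C(m/\ell)^2$. The energy norm of the error in the normal equations is the Euclidean norm of the residual of $M(t_k)$. So $C(m/\ell)\log(m/\eps)$ iterations give accuracy $\eps$, by Lemma~\ref{local} item~(\ref{l3}). Each iteration costs $Cm^2\log m$, and there are at most $2m$ nonzero modes. Since $m^4/\ell\simeq m^{10/3}$, the count follows.
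\end{proof}

\section{Simultaneous Subdomain Solves}\label{fast}

In this section we prove Theorem~\ref{main} item~(\ref{m2}). We now take $\eta=1/m$ and solve the subdomain problems exactly, so that the Schwarz iteration can be carried out on the interfaces. The symbol $\tO$ hides factors $m^{o(1)}$.

Let $L$ be the power of two with $64m\leq L<128m$. For $|\zeta|=1$, put
\[
G(\zeta)=G_{1/m}(\zeta+\zeta^{-1}),\qquad B(\zeta)=B_{1/m}(\zeta+\zeta^{-1}).
\]
The matrix $G(\zeta)$ is positive definite on the whole unit circle, and $\widehat G(\zeta)=\zeta^4G(\zeta)$ is a polynomial of degree at most eight. To \emph{apply} a matrix function of $\zeta$ will mean to multiply its value at each $L$-th root of unity by a given vector. The $L$ vectors are unrelated to one another.

For a polynomial matrix $P$, let $\delta(P)$ be the sum of the degrees of its nonzero rows. We need the degree bound, the kernel algorithm and the unbalanced multiplication algorithm of \cite{ZLS}, which we state for left kernels.

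\begin{prop}[\cite{ZLS}]\label{kernel}
Let $P$ be a $\nu\times\nu'$ matrix over $\mathbb{C}[\zeta]$ of rank $\nu'$. Let the integers $s_j\geq0$ bound the degrees of its rows, and put $s=\sum_js_j$. Then a $(\nu-\nu')\times\nu$ matrix $W$, whose rows are a basis of the left kernel of $P$ over $\mathbb{C}[\zeta]$ and satisfy
\[
\sum_i\max_j(\deg W_{ij}+s_j)\leq s,
\]
can be computed in $\nu^{\varpi(1)-1}(\nu+s)^{1+o(1)}$ operations. If $P'$ has $\nu$ rows, of degrees at most $s_j$, and $O(\nu)$ columns, then $WP'$ can be computed within the same bound.
\end{prop}

Two consequences will be used. First, $\delta(WP')\leq s$. Second, $W(\zeta_0)$ has full row rank for every $\zeta_0\in\mathbb{C}$. Indeed, if $vW(\zeta_0)=0$ for a constant row $v\neq0$, then $vW/(\zeta-\zeta_0)$ is a polynomial kernel vector that is not a polynomial combination of the rows of $W$.

Let $\mm(b,b')$ be the cost of multiplying a $b\times b$ matrix by a $b\times\lceil b'\rceil$ matrix, including the cost of reading them. The following lemma is proved in the Appendix.

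\begin{lemma}\label{batch}
Let $1\leq b\leq L$ be an integer. Let $D$ and $R$ be square polynomial matrices of the same order $O(b)$ with $\delta([D\ \ R])=O(b^2)$, and let $D$ be nonsingular on the unit circle. After a precomputation of cost $\tO(b^{\varpi(1)+1})$, the function $D^{-1}R$ can be applied in $\tO(b\mm(b,L/b))$ operations.
\end{lemma}

We now put the subdomain solves into this form. Let $\ell\leq m$. Cut each square of the three tilings into nine equal \emph{children}, and repeat until the side is one, at which point $I_S$ is empty. For a square $S$ of side $b$ with children $S'$, define
\begin{gather*}
J_S=I_S\setminus\bigcup_{S'}I_{S'},\qquad
\partial_S=\{i\in I_S:\dist(i,\partial S)\leq3C_0\},\\
\Sigma_S=J_S\cup\partial_S .
\end{gather*}
The set $\Sigma_S$ has $O(b)$ elements. Within $I_S$, only the indices in $\partial_S$ are coupled by $G$ to indices outside $I_S$. Also $\partial_S\cap I_{S'}\subset\partial_{S'}$. Let $\Theta_S(\zeta)$ be the principal submatrix of $G_S(\zeta)^{-1}$ on $\Sigma_S$.

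\begin{lemma}\label{fraction}
After a precomputation of total cost $\tO(m^2\ell^{\varpi(1)-1})$, each $\Theta_S$ can be applied in $\tO(b\mm(b,L/b))$ operations, where $b$ is the side of $S$.
\end{lemma}

\begin{proof}
We construct square polynomial matrices $D_S$ and $R_S$ such that $D_S$ is nonsingular and $\Theta_S=\zeta^4D_S^{-1}R_S$ on the unit circle. For $b=1$ they are empty. Suppose that they are known for the children of $S$, and put $U=J_S\cup\bigcup_{S'}\Sigma_{S'}$. This set contains $\Sigma_S$ and has $O(b)$ elements.

Let $g$ be supported in $\Sigma_S$, let $y=\widehat G_S^{-1}g$, and let $y_J$ be the part of $y$ on $J_S$. On each $I_{S'}$ we have $y=\widehat G_{S'}^{-1}(g-\widehat Gy_J)$, and the restriction of $g-\widehat Gy_J$ to $I_{S'}$ is supported in $\partial_{S'}$. Hence
\begin{equation}\label{merge}
\begin{aligned}
D_{S'}\,y|_{\Sigma_{S'}}+R_{S'}(\widehat Gy_J)|_{\Sigma_{S'}}&=R_{S'}\,g|_{\Sigma_{S'}}&&\text{for each child }S',\\
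(\widehat Gy)|_{J_S}&=g|_{J_S}.
\end{aligned}
\end{equation}
These equations involve $y$ only on $U$. They form a square polynomial system $P\,y|_U=P'g$.

The matrix $P$ is nonsingular on the unit circle. To see this, take a null vector and extend it to each $I_{S'}$ by $-\widehat G_{S'}^{-1}\widehat Gy_J$. By the first line of (\ref{merge}), this agrees with the given values on $\Sigma_{S'}$. The result is a null vector of $\widehat G_S$, so it vanishes.

Split $P=[P_1\ \ P_2]$ into the columns in $\Sigma_S$ and the others. Apply Proposition~\ref{kernel} to $P_2$, with $s_j$ the row degrees of $[P\ \ P']$, and set
\[
D_S=WP_1,\qquad R_S=WP'.
\]
Then $D_S\,y|_{\Sigma_S}=R_Sg$. On the unit circle, $[D_S\ \ 0]=WP$ has full row rank, so the square matrix $D_S$ is nonsingular. This completes the construction.

Let $\delta_S=\delta([D_S\ \ R_S])$. System (\ref{merge}) has $O(b)$ rows and $\widehat G$ has degree at most eight, so
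\[
\delta_S\leq\delta([P\ \ P'])\leq\sum_{S'}\delta_{S'}+Cb .
\]
Summing over all generations gives $\delta_S\leq C\sum_{3^j\leq b}9^jb/3^j\leq Cb^2$, and likewise for $\delta([P\ \ P'])$. Thus Lemma~\ref{batch} applies, and the whole precomputation for $S$ costs $\tO(b^{\varpi(1)+1})$. There are $O((m/b)^2)$ squares of side $b$ that contain an index. Summing over the sides $b\leq\ell$ proves the lemma.
\end{proof}

Let $\mathcal{J}$ be the set of indices within $C_0$ of a line of one of the three tilings, and let $E(\zeta)=I-G(\zeta)B(\zeta)$.

\begin{lemma}\label{apply}
After the precomputation of Lemma~\ref{fraction}, the following statements hold.
\begin{enumerate}
\item\label{a1} $B$ can be applied to arbitrary vectors in $\tO(m^3)$ operations.
\item\label{a2} Every vector in the range of $E(\zeta)$ is supported in $\mathcal{J}$. On vectors supported in $\mathcal{J}$, $E$ can be applied in $\tO(m^2\ell^{-1}\mm(\ell,L/\ell))$ operations.
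\end{enumerate}
\end{lemma}

\begin{proof}
Fix a square $S_0$ of side $\ell$ and a right-hand side $f$. For $S_0$ and each of its descendants $S$, let $y_S=G_S^{-1}f$. Then
\[
y_S=\sum_{S'}y_{S'}+G_S^{-1}g_S,\qquad g_S=\Big(f-G\sum_{S'}y_{S'}\Big)\Big|_{I_S}.
\]
The vector $g_S$ is supported in $J_S$ and depends on $y_{S'}$ only through its values on $\partial_{S'}$. Passing from small squares to large ones, we therefore obtain $y_S|_{\Sigma_S}$ with one application of $\Theta_S$.

Now let $y=y_{S_0}$, and let $y_{\mathrm{out}}$ be the part of $y$ outside $I_S$. On $I_S$,
\[
y=y_S-G_S^{-1}Gy_{\mathrm{out}} .
\]
The restriction of $Gy_{\mathrm{out}}$ to $I_S$ is supported in $\partial_S$. It involves $y$ only on sets $J_{S''}$ of larger squares $S''$. Passing from large squares to small ones, we obtain $y|_{J_S}$ with one more application of $\Theta_S$. The sets $J_S$ cover $I_{S_0}$, so all of $y$ is found. With ordinary matrix multiplication, a square of side $b$ costs $\tO(Lb^2)$. Each generation then costs $\tO(Lm^2)$ in total, which proves item~(\ref{a1}).

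For item~(\ref{a2}), $Ef$ is the mean of the three vectors $f-G\sum_{S\in\mathcal{S}_j}G_S^{-1}f$. The $j$-th vector vanishes on $I_S$ for all $S\in\mathcal{S}_j$, so it is supported in $\mathcal{J}$. Its other entries need $G_S^{-1}f$ only on $\partial_S$. Since $\mathcal{J}\cap I_S=J_S$ for $S\in\mathcal{S}_j$, these values are given by $\Theta_S$ when $f$ is supported in $\mathcal{J}$. There are $O((m/\ell)^2)$ such squares. The sparse products cost $O(L\ell)$ for each, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} item~(\ref{m2})]
Fix $\vartheta\in[0,1]$, and let $\ell$ be the largest power of three not exceeding $m^{1/(1+\vartheta)}$. The mode $k=0$ and bounded values of $m$ are handled as before.

By Lemma~\ref{stable}, the spectrum of $E(\zeta)$ lies in $[0,1-c(\ell/m)^2]$. A scaled Chebyshev polynomial $\phi$ of degree $O(m/\ell)$ satisfies $\phi(1)=1$ and $|\phi|\leq1/2$ on this interval. Write $\phi(s)=1-(1-s)\psi(s)$, and define
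\[
\widetilde B=B\big(I+\psi(E)E\big).
\]
This matrix is Hermitian, and $G\widetilde B=I-\phi(E)E$ has its spectrum in $[1/2,3/2]$. So $\widetilde B(\zeta)\simeq G(\zeta)^{-1}$. To apply $\widetilde B$, we apply $B$ twice and $G$ once to general vectors, and we apply $E$ to vectors supported in $\mathcal{J}$ a further $O(m/\ell)$ times. By Lemma~\ref{apply} and $L/\ell\simeq\ell^\vartheta$, this costs
\[
\tO\big(m^3+m^3\ell^{-2}\mm(\ell,L/\ell)\big)=\tO\big(m^3\ell^{\varpi(\vartheta)-2}\big).
\]
The precomputation costs $\tO(m^2\ell^{\varpi(1)-1})=\tO(m^3\ell^{\varpi(1)-2-\vartheta})$.

For each $k$ in the block, choose an $L$-th root of unity $\zeta_k$ with
\[
|\zeta_k+\zeta_k^{-1}-t_k|\leq2\pi/L<1/(8m).
\]
The $t_k$ are at least $1/(4m)$ apart, so the $\zeta_k$ are distinct. By (\ref{freeze}) and (\ref{undamp}), $\widetilde B(\zeta_k)\simeq G_0(t_k)^{-1}$. Run conjugate gradients on the normal equations of all modes of the block together, with the preconditioners $\widetilde B(\zeta_k)$. One step needs $O(m^3)$ operations and one application of $\widetilde B$, with zero vectors at the unused roots. By Lemma~\ref{local} item~(\ref{l3}), $C\log(m/\eps)$ steps suffice. There are $O(\log m)$ blocks, and a suitable choice of $\vartheta$ gives the stated count.
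\end{proof}

\section{A Time-Stepping Algorithm in $\bH(\dive)$ and $H(\grad)$}\label{stepping}

For the acoustic problems, the dependence on the mode has a sign, and this leads to a faster and simpler method. In this section $\TT_h$ is any triangulation, and constants depend only on $p$. We assume that $\alpha$ and $\beta$ are scalar and that
\begin{equation}\label{passive}
\begin{aligned}
&\text{either}&d^k&=\dive^k,&\beta&\geq0,&\im\alpha&\leq0,\\
&\text{or}&d^k&=\grad^k,&\alpha&\geq0,&\im\beta&\geq0.
\end{aligned}
\end{equation}
In both cases the density is real and the compressibility may be lossy.

Fix a block. Let $\|\cdot\|=\|\cdot\|_\kappa$, let $\|\cdot\|_*$ be the dual norm, and measure matrices in the corresponding operator norms. By (\ref{blocknorm}), $\|A_k\|\leq4$ and $\|A_k^{-1}\|\leq4Q$. By (\ref{spaces}) and (\ref{deriv}),
\begin{equation}\label{pencil}
A_k=A'+s_kA'',\qquad\im A'\leq0,\qquad0\leq A''\leq\Lambda_\kappa .
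\end{equation}
For $\dive$, $s_k=-t_k^2$, and $A''$ is the matrix of $\omega^2\kappa^{-2}\|\beta^{1/2}(v_r+rw)\|_r^2$. For $\grad$, $s_k=t_k^2$, and $A''$ is the matrix of $\kappa^2\|\alpha^{1/2}q\|_r^2$. The $s_k$ lie in $[-4,4]$ and are at least $1/(4|\kappa|)$ apart.

Put $\tau=1/(40Q)$ and $A'_\tau=A'-i\tau\Lambda_\kappa$. Now let $L$ be the least power of two with $L\geq C_1(|\kappa|+Q)$, and let $J=\lceil C_2\log L\rceil$. The absolute constants $C_1$ and $C_2$ are fixed in the proof below. Let $j_k$ be an integer nearest to $(L/\pi)\arctan s_k$, and put
\[
\zeta_k=\exp\big(-(1+2\pi ij_k)/L\big).
\]

\begin{algorithm}\label{alg2}(one simulation for a block of modes) Given the residuals $f_k$, $k\in\KK_\kappa$, compute corrections $x_k$ as follows.
\begin{enumerate}
\item Set $g_j=L^{-1}\sum_k\zeta_k^{-j}f_k$ for $0\leq j<L$, and $g_j=0$ otherwise.
\item Set $y_{-1}=0$. For $0\leq j<JL$, solve
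\[
(A'_\tau-iA'')y_j=g_j+g_{j-1}-(A'_\tau+iA'')y_{j-1}.
\]
\item Set $x_k=\sum_{j=0}^{JL-1}\zeta_k^jy_j$, and add $x_k$ to the current iterate of mode $k$.
\end{enumerate}
\end{algorithm}

Step (2) is the Crank--Nicolson scheme for $-iA''\dot y+A'_\tau y=g$.

\begin{theorem}\label{acoustic}
Assume (\ref{infsup}) and (\ref{passive}). On any triangulation, (\ref{problem}) can be solved to accuracy $\eps$ with $O(\log K)$ sparse factorizations on $\Omega$, and with at most
\[
Cn^{3/2}\log K+Cn\,(K+Q\log K)\log n\,\log(K+Q)\,\log(1/\eps)
\]
operations in all, where $C$ depends only on $p$. On quasi-uniform meshes and under (\ref{regime}), this is $O(N\log^3N\log(1/\eps))$.
\end{theorem}

\begin{proof}
For $|\zeta|<1$, let
\[
s(\zeta)=-i\,\frac{1-\zeta}{1+\zeta},\qquad\mathcal{A}(\zeta)=A'_\tau+s(\zeta)A''.
\]
Since $\im s(\zeta)<0$, (\ref{pencil}) gives $\im\mathcal{A}(\zeta)\leq-\tau\Lambda_\kappa$. Thus $\mathcal{A}(\zeta)^{-1}$ is holomorphic in the unit disc, with norm at most $1/\tau$.

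We first compare $\mathcal{A}(\zeta_k)$ with $A_k$. We have $s(e^{-i\xi})=\tan(\xi/2)$, and $\zeta_k=e^{-i\xi}$ for $\xi=(2\pi j_k-i)/L$. This $\xi$ is within $4/L$ of $2\arctan s_k$. Since $|s_k|\leq4$, a large enough $C_1$ gives
\[
|s(\zeta_k)-s_k|\leq C/L\leq\min\{\tau,\ 1/(10|\kappa|)\}.
\]
So the $\zeta_k$ are distinct, and $\|A_k^{-1}(\mathcal{A}(\zeta_k)-A_k)\|\leq8Q\tau=1/5$. By a Neumann series,
\begin{equation}\label{near}
\|I-\mathcal{A}(\zeta_k)^{-1}A_k\|\leq1/4 .
\end{equation}

Next, let $g(\zeta)=\sum_jg_j\zeta^j$. For $k\neq k'$, the quotient $\zeta_k/\zeta_{k'}$ is an $L$-th root of unity other than one. Hence $g(\zeta_k)=f_k$. Also $\|g(\zeta)\|_*\leq3\sum_k\|f_k\|_*$ in the disc, because $|\zeta_k|^{-L}<3$. Let $y(\zeta)=\mathcal{A}(\zeta)^{-1}g(\zeta)$. Comparing powers of $\zeta$ in
\[
\big((A'_\tau-iA'')+\zeta(A'_\tau+iA'')\big)y(\zeta)=(1+\zeta)g(\zeta)
\]
shows that step (2) computes the first $JL$ Taylor coefficients of $y$. By Cauchy's estimate, every Taylor coefficient has norm at most $3\tau^{-1}\sum_k\|f_k\|_*$. Summing the tail of the series at $\zeta_k$, we obtain
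\begin{equation}\label{tail}
\|x_k-\mathcal{A}(\zeta_k)^{-1}f_k\|\leq CQL\exp(-J)\sum_{k'}\|f_{k'}\|_* .
\end{equation}

Let $e_k$ be the current errors, so that $f_k=A_ke_k$. The block has at most $L$ modes, and $Q\leq L$. By (\ref{near}) and (\ref{tail}),
\[
\Big(\sum_k\|e_k-x_k\|^2\Big)^{1/2}\leq\Big(\frac14+CL^3\exp(-J)\Big)\Big(\sum_k\|e_k\|^2\Big)^{1/2}.
\]
For a large enough $C_2$, the factor is at most $1/2$. In view of (\ref{blocknorm}), $C\log(1/\eps)$ iterations from a zero initial guess give accuracy $\eps$.

It remains to count operations. The matrix $A'_\tau-iA''$ has a negative definite imaginary part, so all its principal submatrices are nonsingular. It can therefore be factored without pivoting in nested dissection order. On any planar finite element mesh this costs $Cn^{3/2}$, and each solve costs $Cn\log n$ \cite{LRT}. Step (1) is a scaled fast Fourier transform of length $L$ in each component. So is step (3), after the vectors $\exp(-j/L)y_j$ have been added over each residue class of $j$ modulo $L$. One iteration thus costs $CnL\log L\log n$. The sum of $L$ over all blocks is at most $C(K+Q\log K)$.

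For $k=0$, factor the matrix of $a^0-i\tau\Lambda^0$ in the same way. As in (\ref{near}), the Richardson iteration with this preconditioner contracts by a factor of at most $1/4$.
\end{proof}

In $\bH(\bcurl)$, the coefficient of $k^2$ in $A_k$ is a difference of two semidefinite matrices, even for positive scalar $\alpha$ and $\beta$. So (\ref{pencil}) fails in general, and this is why Maxwell's equations required a different method.

\section{Problems without Volume Absorption}\label{lossless}

If energy is lost only at the boundary or in a part of $\Omega$, then Lemma~\ref{loss} does not apply, and (\ref{infsup}) is a condition on the mesh. We show that the solvers can still be used without it, at the price of a factor in the approximation error.

Let $V$ be the Hilbert sum, over all $k\in\mathbb{Z}$, of the spaces of functions with finite $\Lambda^k$-norm that satisfy the essential conditions. Let $V_h=\bigoplus_{|k|\leq K}V_h^k$, and let $\mathsf{A}:V\to V'$ be the operator of the sum of the forms $a^k$. Assume that one of the two conditions in Lemma~\ref{loss} holds with $\sigma=0$. Let $\mathsf{B}$ be the operator given on each mode by $\omega^2(u,v)_r$ in the first case, and by $(d^ku,d^kv)_r$ in the second. In this section, constants may depend on the number $c$ of that lemma.

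\begin{prop}\label{cont}
Suppose that $\mathsf{A}$ is invertible and $\|\mathsf{A}^{-1}\|\leq Q_\infty$. For complex $s$ with $|s|\leq1/(2Q_\infty)$, let $u_s=(\mathsf{A}-s\mathsf{B})^{-1}F$, and put $\mathcal{E}=\sup_s\dist(u_s,V_h)$. Let $J=\lceil\log_5(2/\eps)\rceil$. Then one can compute $\tilde u\in V_h$ with
\[
\|u_0-\tilde u\|_\Lambda\leq\eps\|u_0\|_\Lambda+CJQ_\infty\mathcal{E}
\]
by solving $J$ problems of the form (\ref{problem}) to accuracy $\eps/(CJ^2Q_\infty)$. These problems satisfy (\ref{infsup}) with $Q=CQ_\infty$ on every mesh.
\end{prop}

\begin{proof}
Let $\tau=1/(6Q_\infty)$ and $\mathsf{T}=-i\tau(\mathsf{A}-i\tau\mathsf{B})^{-1}\mathsf{B}$, so that $\|\mathsf{T}\|\leq1/5$. The iterates
\begin{equation}\label{outer}
(\mathsf{A}-i\tau\mathsf{B})w^{j+1}=F-i\tau\mathsf{B}w^j,\qquad w^0=0,
\end{equation}
satisfy $\|u_0-w^J\|_\Lambda\leq\frac\eps2\|u_0\|_\Lambda$ and $w^j=\sum_{l<j}\mathsf{T}^lu_{i\tau}$. Moreover,
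\[
u_s=\sum_{l\geq0}\Big(1-\frac{s}{i\tau}\Big)^l\mathsf{T}^lu_{i\tau}\quad\text{for }|s-i\tau|\leq2\tau .
\]
Cauchy's estimate in the quotient $V/V_h$ gives $\dist(\mathsf{T}^lu_{i\tau},V_h)\leq2^{-l}\mathcal{E}$. Hence $\dist(w^j,V_h)\leq2\mathcal{E}$.

The proof of Lemma~\ref{loss} shows that $\mathsf{A}-i\tau\mathsf{B}$ is coercive with constant $\tau/C$. Let $w_h^j$ and $\mathsf{T}_h$ be the Galerkin versions of $w^j$ and $\mathsf{T}$, and let $|\cdot|_{\mathsf{B}}$ be the seminorm of $\mathsf{B}$. Test the equation for $\mathsf{T}_hv$ with $\mathsf{T}_hv$. The imaginary part gives $|\mathsf{T}_hv|_{\mathsf{B}}\leq|v|_{\mathsf{B}}$, and coercivity then gives $\|\mathsf{T}_hv\|_\Lambda\leq C|v|_{\mathsf{B}}$. So all powers of $\mathsf{T}_h$ are bounded by one constant.

The error $w^{j+1}-w_h^{j+1}$ is the sum of $\mathsf{T}_h(w^j-w_h^j)$ and the error of the Galerkin projection of $w^{j+1}$. The latter is at most $CQ_\infty\mathcal{E}$ by C\'ea's lemma. Therefore $\|w^J-w_h^J\|_\Lambda\leq CJQ_\infty\mathcal{E}$.

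Finally, $\|w_h^j\|_\Lambda\leq CJQ_\infty\|u_0\|_\Lambda$ for $j\leq J$. Suppose that each step is solved to accuracy $\eps'$. As long as the computed iterates stay within $\|u_0\|_\Lambda$ of the $w_h^j$, each step adds an error of at most $C\eps'JQ_\infty\|u_0\|_\Lambda$, which is propagated by powers of $\mathsf{T}_h$. By induction, the stated accuracy keeps the total of these errors below $\frac\eps2\|u_0\|_\Lambda$.
\end{proof}

\section{Concluding Remarks}

Although the Fourier modes of an axisymmetric wave problem decouple, solving them together lowers the cost exponent from $4/3$ to nearly one under (\ref{regime}), with no smoothness of the medium. The proof of Theorem~\ref{main} uses the differential equation only through Lemma~\ref{local}. Its second bound becomes $N^{1+o(1)}$ if $\varpi(\vartheta)=2$ for $\vartheta=\varpi(1)-2$.

We have not analyzed rounding errors or carried out experiments. In particular, the kernel computations in section~\ref{fast} use exact tests for zero, and we make no claim about their bit complexity. Our bounds give no gain for strongly resonant problems, in which $Q$ is very large. We also leave open whether Maxwell's equations in rough axisymmetric media admit a bound as good as that of Theorem~\ref{acoustic}.

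\section{Appendix: Proof of Lemma~\ref{batch}}

We first remove the inverse. Let $\nu$ be the order of $D$, let $d_j$ be its row degrees, and write
\[
D(\zeta)=D_e(\xi)+\zeta D_o(\xi),\qquad\xi=\zeta^2 .
\]
The $2\nu\times\nu$ matrix with $D_o$ placed above $D_e$ has rank $\nu$, because $D$ is nonsingular. Apply Proposition~\ref{kernel} to it, with the degree bounds $\lfloor d_j/2\rfloor$ for the rows of $D_o$ and $\lceil d_j/2\rceil$ for the rows of $D_e$. These bounds add up to $\delta(D)$. We obtain a kernel basis $[W_e\ \ W_o]$ with $W_eD_o+W_oD_e=0$. Put
\[
R_1(\zeta)=W_e(\zeta^2)+\zeta W_o(\zeta^2),\qquad D_1(\xi)=W_e(\xi)D_e(\xi)+W_o(\xi)\,\xi D_o(\xi).
\]
Then
\begin{equation}\label{graeffe}
R_1(\zeta)D(\zeta)=D_1(\zeta^2).
\end{equation}
The rows of $D_e$ have degrees at most $\lfloor d_j/2\rfloor$, and those of $\xi D_o$ have degrees at most $\lceil d_j/2\rceil$. These are the bounds chosen above, in the same order. Hence
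\[
\delta(D_1)\leq\delta(D),\qquad\delta(R_1)\leq2\delta(D)+\nu,
\]
and both matrices are computed in $\tO(b^{\varpi(1)+1})$ operations.

The matrix $D_1$ is again nonsingular on the unit circle. Indeed, if $|\zeta|=1$ and $vD_1(\zeta^2)=0$, then (\ref{graeffe}) gives $vR_1(\zeta)=vR_1(-\zeta)=0$. So $v[W_e\ \ W_o](\zeta^2)=0$, and thus $v=0$.

We may therefore repeat the step $J=\log_2L$ times, with no growth in the degree bound. Whenever $\zeta^L=1$, this gives
\begin{equation}\label{chain}
D(\zeta)^{-1}R(\zeta)=D_J(1)^{-1}R_J(\zeta^{L/2})\cdots R_2(\zeta^2)R_1(\zeta)R(\zeta).
\end{equation}
The constant matrix $D_J(1)^{-1}$ is also computed within the stated cost.

Each of the $J+2$ factors in (\ref{chain}) has the form $P(\zeta^q)$, where $q$ divides $L$, the order of $P$ is $O(b)$, and $\delta(P)=O(b^2)$. It remains to apply one such factor. Write each row of $P(\xi)$ as $\sum_l\xi^{lb}P_l(\xi)$, with rows $P_l$ of degree less than $b$. There are at most $\nu+\delta(P)/b=O(b)$ such rows in total, and recombining their outputs costs $O(b)$ at each root of unity. So we may assume that $P$ has $O(b)$ rows and degree less than $b$.

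Suppose first that $L/q<b$. Then $\zeta^q$ takes fewer than $b$ values, and $P$ is evaluated at all of them in $\tO(b^3)$ operations by fast Fourier transforms. Each value multiplies $q$ vectors, which we split into groups of at most $\lceil L/b\rceil$. There are at most $2b$ groups in all, and each costs $O(\mm(b,L/b))$.

Now suppose that $L/q\geq b$. Interpolate the given vectors by a vector polynomial $g(\zeta)$ of degree less than $L$, and write
\[
g(\zeta)=\sum_{j=0}^{q-1}\ \sum_{l=0}^{\lceil L/(qb)\rceil-1}\zeta^{j+qbl}g_{jl}(\zeta^q),\qquad\deg g_{jl}<b .
\]
There are at most $2L/b$ polynomials $g_{jl}$. The products $Pg_{jl}$ have degree less than $2b$, so they are determined by their values at $O(b)$ roots of unity. At each of these points, all the products together cost $O(\mm(b,L/b))$. We then interpolate, add the shifted products modulo $\zeta^L-1$, and evaluate at the $L$-th roots of unity. The transforms cost $\tO(b^3+Lb)$, which is within the stated bound because $\mm(b,L/b)\geq b^2+L$. \qed

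\end{document}
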